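\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}

\title{The Largest Local Level of Balanced Multiple Wald Tests\\ with Unequal Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
A balanced multiple test runs all local tests at one level, which is taken as large as the joint distribution of the statistics permits. For Wald-type statistics with equal degrees of freedom, strong dependence can raise this level to the global level $\alpha$. We ask how large it can be when the degrees of freedom differ. We prove that, among all Gaussian dependence structures, nested hypotheses give the largest level whenever each distinct number of degrees of freedom is at least the sum of the smaller ones. This is an upper counterpart to the inequalities of \v{S}id\'ak and Royen, and it determines the exact range of the local level in that case. For arbitrary degrees of freedom and $\alpha\le 1/2$, we show that nested hypotheses are optimal up to an absolute constant, and we determine the order of the largest level through a packing number of the logarithms of the degrees of freedom. Moreover, as the number of scales occupied by the degrees of freedom grows, the family-wise error curve of nested hypotheses is the lowest one up to a uniformly vanishing error. Exact optimality for arbitrary degrees of freedom remains open.

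\section{Introduction}
The Bonferroni correction tests each of $L$ hypotheses at level $\alpha/L$. Balanced multiple tests keep a common local level $\beta$, but increase it until the family-wise error rate (FWER) equals $\alpha$ under the joint limit distribution of the statistics. The idea goes back to \cite{beran} and is closely related to the minimum p-value method \cite{westfall}. Munko \cite{munko} developed a general asymptotic theory for it. Her main motivation is the case of unequal marginal distributions, where a common critical value treats the hypotheses differently. Wald-type statistics for hypotheses of different ranks are a standard instance, see \cite{sattler}.

The gain over the Bonferroni correction is determined by $\beta$. For Wald-type statistics, the smallest possible value is known. By the Gaussian correlation inequality \cite{royen}, it is the \v{S}id\'ak level $1-(1-\alpha)^{1/L}$, which belongs to independent statistics \cite{sidak67}. We refer to \cite{dickhaus} for multivariate chi-square distributions and to \cite{jin} for recent uses of this inequality in testing. If all ranks agree, the largest possible value is $\alpha$, because the statistics may coincide. If the ranks differ, the statistics cannot coincide. Thus, the situation that calls for balancing also limits what it can achieve, and it is natural to ask: \emph{which dependence structure is the most favorable one for given degrees of freedom, and how large is its local level?}

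The natural candidate is a family of nested hypotheses. We prove that it is exactly optimal if the degrees of freedom are \emph{lacunary}, meaning that each distinct value is at least the sum of the smaller ones (Theorem~\ref{thm:exact}). This covers, for example, the main effects and the interaction in every two-way layout. For arbitrary degrees of freedom and $\alpha\le1/2$, we prove that the candidate is optimal up to an absolute constant and find the order of its level (Theorem~\ref{thm:order}). Its FWER curve is also optimal up to an additive error, which vanishes when the degrees of freedom occupy many scales (Theorem~\ref{thm:asymp}). Two consequences illustrate the results for fixed $\alpha\le1/2$ and $L\to\infty$. With degrees of freedom $1,\ldots,L$, the largest level has the order $1/(\log L\,\log\log L)$. With degrees of freedom that at least double from test to test, no dependence structure improves on the \v{S}id\'ak level to first order.

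The closest earlier results concern two convex sets. \v{S}id\'ak \cite{sidak68} proved that Gaussian rectangle probabilities increase when the correlations between one coordinate and the others are scaled up. Das Gupta et al.\ \cite{dasgupta} extended this to a slab and a symmetric convex set under elliptically contoured laws. Royen's proof \cite{royen} treats two Gaussian blocks of any size, with one common factor in front of their cross-covariance. Rotations were used in \cite{ssz} to bound the Gaussian measure of the intersection of two ellipsoids from below. Our main tool (Lemma~\ref{lem:rot}) replaces the slab in \cite{dasgupta} by a spherical cylinder of any dimension and changes one canonical correlation at a time. Since it holds for all spherically symmetric densities, it can be iterated over many cylinders. For only two tests, Theorem~\ref{thm:exact} is also accessible through the classical description of the bivariate chi-square law by canonical correlations \cite{jensen}, and we do not claim that case as new.

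For the nested statistics themselves, the iterated logarithm is familiar from the Darling--Erd\H{o}s theorem \cite{darling} and from adaptive testing \cite{baraud,spokoiny}. Our bounds apply to every dependence structure, and Theorems~\ref{thm:order} and~\ref{thm:asymp} apply to every set of degrees of freedom. We are not aware of earlier results of this kind.

Section~\ref{sec:setup} introduces the setup, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses them. The rotation inequality is derived in Appendix~\ref{app:rot}, and the remaining proofs are given in Appendix~\ref{app:proofs}.

\section{Multiple testing setup}\label{sec:setup}
We work with the joint limit distribution of the test statistics under the global null hypothesis. Throughout, $|x|$ denotes the Euclidean norm and $\Pi_E$ the orthogonal projection onto a subspace $E$.

\begin{ass}[Wald-type limits]\label{ass:wald}
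Let $X$ be a standard normal vector in $\R^N$, and let $E_1,\ldots,E_L\subset\R^N$ be subspaces of dimensions $d_1,\ldots,d_L\ge1$. The limits of the test statistics are
$$W_\ell=|\Pi_{E_\ell}X|^2,\qquad \ell\in\{1,\ldots,L\}.$$
\end{ass}

We call $\cE=(E_1,\ldots,E_L)$ a \emph{configuration} and write $D=\{d_1,\ldots,d_L\}$ for the set of its distinct degrees of freedom. The dimension $N$ is arbitrary. Hence, configurations describe all joint laws of squared norms of jointly Gaussian, standard normal blocks.

\begin{ex}\label{ex:wald}
Suppose that $\sqrt n(\widehat\theta-\theta)$ converges in distribution to $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite and has a consistent estimator $\widehat\Sigma$. For matrices $H_\ell$ of full row rank $d_\ell$, consider the hypotheses $H_\ell\theta=0$ and the statistics
$$n(H_\ell\widehat\theta)^\top(H_\ell\widehat\Sigma H_\ell^\top)^{-1}H_\ell\widehat\theta .$$
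Their joint null limit satisfies Assumption~\ref{ass:wald}, with $E_\ell$ the column space of $\Sigma^{1/2}H_\ell^\top$. Every configuration arises in this way. In a two-way layout with $a\times b$ cells, the two main effects and the interaction have $a-1$, $b-1$ and $(a-1)(b-1)$ degrees of freedom.
\end{ex}

Let $q_d(\zeta)$ be the $(1-\zeta)$-quantile of the $\chi^2_d$ distribution. The first part of the following definition specializes Definition~1 of \cite{munko}.

\begin{defi}[FWER curves and local levels]
For $\zeta\in(0,1)$, set
$$\FWER_\cE(\zeta):=P\big(\exists\ell:\ W_\ell>q_{d_\ell}(\zeta)\big),\qquad \beta_\cE(\alpha):=\FWER_\cE^{-1}(\alpha).$$
The \emph{nested configuration} has the limits $W_d^*:=X_1^2+\dots+X_d^2$, $d\in D$, so that tests with equal degrees of freedom coincide. Its curve and its level are denoted by $\FWER_D^*$ and $\beta_D^*$.
\end{defi}

The curve $\FWER_\cE$ is continuous. It is also strictly increasing: the joint acceptance region is a proper convex neighborhood of the origin, and raising $\zeta$ moves it inside a strictly smaller dilate of itself. Thus, the monotonicity condition in Theorem~1 of \cite{munko} is automatic here. By that theorem, $\beta_\cE(\alpha)$ is the limiting type-I error of each local test whenever the distribution functions are approximated consistently. The known bounds are
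\begin{equation}\label{eq:known}
1-(1-\alpha)^{1/L}\le\beta_\cE(\alpha)\le\alpha ,
\end{equation}
where the first one follows from \cite{royen}.

The next definition provides the terms in which we improve the second bound.

\begin{defi}[Lacunarity and scales]
The set $D$ is \emph{lacunary} if each of its elements is at least the sum of all smaller elements. For $\delta>0$, let $M(\delta)$ be the largest size of a subset of $D$ whose logarithms are pairwise at least $\delta$ apart. We call $\kappa:=M(1)$ the \emph{number of scales} of $D$.
\end{defi}

\section{Main results}\label{sec:main}
\textbf{Exact optimality}\quad
Our first theorem is an inequality between joint distribution functions. It holds for arbitrary critical values.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:wald} hold with $d_1\le\dots\le d_L$. Suppose that
\begin{enumerate}
\item[(a)] $\dim(E_1+\dots+E_{\ell-1})\le d_\ell$ for all $\ell\in\{2,\ldots,L\}$, or
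\item[(b)] the projections $\Pi_{E_1},\ldots,\Pi_{E_L}$ commute.
\end{enumerate}
Then, for all $t_1,\ldots,t_L\ge0$,
\begin{equation}\label{eq:main}
P(W_1\le t_1,\ldots,W_L\le t_L)\le P(W^*_{d_1}\le t_1,\ldots,W^*_{d_L}\le t_L).
\end{equation}
If $D$ is lacunary, then \eqref{eq:main} holds for every configuration. In this case, for each $\alpha\in(0,1)$, the levels $\beta_\cE(\alpha)$ of all configurations with degrees of freedom $d_1,\ldots,d_L$ form exactly the interval
$$\big[\,1-(1-\alpha)^{1/L},\ \beta_D^*(\alpha)\,\big].$$
\end{theorem}

Since $(W_d^*)_d$ is a random walk, the upper endpoint can be computed by one-dimensional convolutions. Lacunarity restricts neither $L$ nor the number of tests that share the same degrees of freedom.

\addtocounter{ex}{-1}
\begin{ex}[continued]
In a two-way layout, $D$ is always lacunary. Indeed, either it has at most two elements, or $D=\{x,y,xy\}$ with $2\le x<y$, and then $xy\ge x+y$. For a $3\times3$ layout, we have $D=\{2,4\}$. Here, $W_2^*/2$ and $(W_4^*-W_2^*)/2$ are independent standard exponential variables, which gives
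$$\FWER_D^*(\zeta)=\zeta\Big(1+\frac{\log(1/\zeta)}{1+y}\Big),\qquad\text{where } y>0 \text{ solves } (1+y)e^{-y}=\zeta .$$
For $\alpha=0.05$, the configurations with degrees of freedom $2,2,4$ therefore have levels between approximately $0.0170$ and $0.0323$. No covariance matrix can lead to a larger level.
\end{ex}

\begin{rem}[F-tests]
Inequality \eqref{eq:main} remains valid if all statistics are divided by a common variance estimator that is independent of $X$. This follows by conditioning on the estimator. Thus, in the cases of Theorem~\ref{thm:exact}, nested hypotheses are also most favorable for exact F-tests in normal linear models.
\end{rem}

\noindent\textbf{Arbitrary degrees of freedom}\quad
The next theorem needs no condition on $D$ or on the configuration.

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that the following holds under Assumption~\ref{ass:wald}. For $\zeta\in(0,1/2]$ and $s=\log(1/\zeta)$,
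\begin{equation}\label{eq:curves}
\FWER_\cE(\zeta)\ge\frac{\zeta M(1/s)}{C+\zeta M(1/s)}\qquad\text{and}\qquad \FWER_D^*(\zeta)\le C\,\zeta M(1/s).
\end{equation}
Moreover, for $\alpha\in(0,1/2]$ and $M_\alpha:=M\big(1/\log(\kappa/\alpha)\big)$,
\begin{equation}\label{eq:levels}
c\,\frac{\alpha}{M_\alpha}\le\beta_D^*(\alpha)\le\sup_\cE\beta_\cE(\alpha)\le C\,\frac{\alpha}{M_\alpha},
\end{equation}
where the supremum is over all configurations whose set of degrees of freedom is $D$.
\end{theorem}

In other words, the smallest possible effective number of tests $\alpha/\beta$ has the order $M_\alpha$. For this count, two tests are distinct once their degrees of freedom differ by a relative amount of about $1/\log(\kappa/\alpha)$.

\begin{ex}
Let $D=\{1,\ldots,L\}$, and fix $\alpha\le1/2$. As $L\to\infty$, the number $\kappa$ has the order $\log L$, and $M_\alpha$ has the order $\log L\,\log\log L$. Hence, the largest level has the order $1/(\log L\,\log\log L)$. A large gain over the Bonferroni correction is possible, but the level tends to zero under every dependence structure.
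\end{ex}

For well separated degrees of freedom, the interval in Theorem~\ref{thm:exact} collapses.

\begin{cor}\label{cor:double}
Fix $\alpha\in(0,1)$. Uniformly over all configurations with $d_{\ell+1}\ge2d_\ell$ for all $\ell<L$, we have
$$\frac{\beta_\cE(\alpha)}{1-(1-\alpha)^{1/L}}\to1\qquad\text{as }L\to\infty .$$
\end{cor}

Finally, the comparison of the FWER curves holds without a constant factor, up to an error that depends only on the number of scales.

\begin{theorem}\label{thm:asymp}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:wald} with $\kappa\ge2$,
$$\FWER_\cE(\zeta)\ge\FWER_D^*(\zeta)-\varepsilon_\kappa\quad\text{for all }\zeta\in(0,1),\qquad \varepsilon_\kappa:=C\,\frac{(\log\kappa)^2}{\sqrt\kappa}.$$
In particular, $\beta_\cE(\alpha)\le\beta_D^*(\alpha+\varepsilon_\kappa)$ whenever $\alpha+\varepsilon_\kappa<1$.
\end{theorem}

\section{Discussion}\label{sec:disc}
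For Wald-type statistics, the ranks of the hypotheses alone limit the benefit of estimating the joint distribution. For lacunary degrees of freedom, the limit is exactly the level of the nested configuration, and it can be evaluated before any data are collected. For all other degrees of freedom and $\alpha\le1/2$, the same level is the limit up to an absolute constant. We have made no attempt to optimize the constants in Theorems~\ref{thm:order} and~\ref{thm:asymp}.

We conjecture that \eqref{eq:main} holds for every configuration, but we have not proved this. A first case that Theorem~\ref{thm:exact} does not cover is that of three subspaces of dimensions $2,3,4$ in general position. The obstacle is that our rotation argument needs a direction on which none of the lower-dimensional statistics depends.

All results concern chi-square limits and the single-step procedure. ANOVA-type statistics, whose limits are weighted sums of chi-square variables, lead to the corresponding question for ellipsoids with prescribed axes. We leave this for future work.

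\appendix

\section{Details on the rotation inequality}\label{app:rot}
We use Anderson's inequality \cite{anderson} in the following form. If $K,B\subset\R^N$ are closed, convex and symmetric about the origin, and $B$ is bounded, then $\mathrm{vol}(K\cap(B-y))\le\mathrm{vol}(K\cap B)$ for all $y\in\R^N$.

\begin{lem}\label{lem:rot}
Let $\mu$ be a finite measure on $\R^N$ with a density of the form $\psi(|x|^2)$. Let $E$ and $U$ be subspaces of the same dimension $d$. Let $K$ be closed, convex and symmetric about the origin, with $K+U^\perp=K$. Then, for all $t\ge0$,
$$\mu\big(K\cap\{|\Pi_Ex|^2\le t\}\big)\le\mu\big(K\cap\{|\Pi_Ux|^2\le t\}\big).$$
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
By the singular value decomposition, there are orthonormal bases $(a_i)$ of $E$ and $(v_i)$ of $U$ with $\langle a_i,v_j\rangle=\delta_{ij}\cos\varphi_i$ and $\varphi_i\in[0,\pi/2]$. For $\varphi_i>0$, we can write $a_i=\cos\varphi_i\,v_i+\sin\varphi_i\,z_i$, where the $z_i$ are orthonormal vectors in $U^\perp$. We lower the angles to zero one at a time, which moves $E$ to $U$. It suffices to show that no such step decreases the measure.

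Fix $i$ with $\varphi_i>0$, and write $v=v_i$ and $z=z_i$. For $\varphi\in[0,\pi/2]$, put
$$a=\cos\varphi\,v+\sin\varphi\,z,\qquad b=-\sin\varphi\,v+\cos\varphi\,z .$$
Let $\Pi$ be the projection onto the span of $a$ and the $a_j$, $j\ne i$, and let $\Pi^\perp=I-\Pi$. Then $\Pi a=a$, $\Pi b=0$, and $\partial_\varphi|\Pi x|^2=2\langle x,a\rangle\langle x,b\rangle$.

We may approximate the density in $L^1$ and the indicator of $(-\infty,t]$ boundedly and pointwise. Thus, it is enough to show that
$$G(\varphi):=\int_K g(|\Pi x|^2)\,\psi(|x|^2)\,\mathrm dx$$
is non-increasing when $\psi\ge0$ is smooth with compact support and $g$ is smooth and non-increasing. With $w(\sigma,\tau):=-g'(\sigma)\psi(\sigma+\tau)\ge0$, we have
$$G'(\varphi)=-2\int_K\langle x,a\rangle\langle x,b\rangle\,w(|\Pi x|^2,|\Pi^\perp x|^2)\,\mathrm dx .$$
Now, define
$$\Psi(x):=\int_{|\Pi x|^2}^\infty\int_{|\Pi^\perp x|^2}^\infty w(\sigma,\tau)\,\mathrm d\tau\,\mathrm d\sigma,\qquad \Lambda(y):=\int_K\Psi(x+y)\,\mathrm dx .$$
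The function $\Psi$ is smooth with compact support, and
$$\partial_a\partial_b\Psi(x)=4\langle x,a\rangle\langle x,b\rangle\,w(|\Pi x|^2,|\Pi^\perp x|^2).$$
Hence, $G'(\varphi)=-\frac12a^\top Hb$, where $H$ is the Hessian of $\Lambda$ at the origin.

The matrix $H$ has two properties. First, $\Psi$ is a mixture, with weight $w\ge0$, of the indicators of the bounded symmetric convex sets $\{|\Pi x|^2\le\sigma,\ |\Pi^\perp x|^2\le\tau\}$. By Anderson's inequality, $\Lambda$ is maximal at the origin, so $H$ is negative semidefinite. Second, $K$ is invariant under translations along $z$. Thus, $\Lambda$ is invariant as well, and $Hz=0$. Together, these properties give
$$G'(\varphi)=\tfrac12\sin\varphi\cos\varphi\;v^\top Hv\le0. \qedhere$$
\end{proof}

\section{Proofs}\label{app:proofs}
In this section, $c$ and $C$ denote positive absolute constants that may change from line to line.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:exact}}\quad
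Suppose that (a) holds. Let $V_\ell:=E_1+\dots+E_\ell$, $V_0:=\{0\}$, and $U_{L+1}:=\R^N$. For $\ell=L,\ldots,1$, choose a subspace $U_\ell$ of dimension $d_\ell$ with $V_{\ell-1}\subset U_\ell\subset U_{\ell+1}$. This is possible by (a), because $V_{\ell-1}\subset V_\ell\subset U_{\ell+1}$ and $d_\ell\le\dim U_{\ell+1}$. We replace $E_\ell$ by $U_\ell$ in this order.

Assume that $E_{\ell+1},\ldots,E_L$ have been replaced, and consider the measure
$$\mu(A):=P\big(\Pi_{U_{\ell+1}}X\in A,\ |\Pi_{U_j}X|^2\le t_j\text{ for all }j>\ell\big)$$
on $U_{\ell+1}$. For $j>\ell$, the variable $|\Pi_{U_j}X|^2$ is the sum of $|\Pi_{U_{\ell+1}}X|^2$ and a function of $\Pi_{U_{\ell+1}}^\perp X$. Therefore, $\mu$ has a radial density. The set
$$K:=\{x\in U_{\ell+1}:\ |\Pi_{E_j}x|^2\le t_j\text{ for all }j<\ell\}$$
is closed, convex and symmetric, and it depends on $x$ only through $\Pi_{U_\ell}x$. The current joint probability equals $\mu(K\cap\{|\Pi_{E_\ell}x|^2\le t_\ell\})$. By Lemma~\ref{lem:rot}, applied in the space $U_{\ell+1}$, it does not decrease when $E_\ell$ is replaced by $U_\ell$. The final subspaces are nested, so \eqref{eq:main} follows from the rotation invariance of $X$.

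Suppose that (b) holds. We use the shifting technique from extremal set theory. In a common eigenbasis, we have $W_\ell=\sum_{i\in S_\ell}X_i^2$ with $|S_\ell|=d_\ell$. For $i<j$, replace $j$ by $i$ in all sets $S_\ell$ that contain $j$ but not $i$. Condition on the other coordinates. The constraints that involve $X_i$ or $X_j$ then have the form
$$X_i^2\le x,\qquad X_j^2\le y,\qquad X_i^2+X_j^2\le z$$
with $x,y,z\in\R\cup\{\infty\}$. After the shift, they read $X_i^2\le\min\{x,y\}$ and $X_i^2+X_j^2\le z$. If $x\le y$, the new event contains the old one. If $x>y$, the same is true after exchanging $X_i$ and $X_j$. Hence, the probability does not decrease. Each nontrivial shift lowers $\sum_\ell\sum_{i\in S_\ell}i$, and no nontrivial shift remains exactly when $S_\ell=\{1,\ldots,d_\ell\}$ for all $\ell$. This proves \eqref{eq:main}.

Now, let $D$ be lacunary. For each $d\in D$, keep only one test with $d$ degrees of freedom, namely one with the smallest $t_\ell$. This does not decrease the left-hand side of \eqref{eq:main} and leaves the right-hand side unchanged. The remaining subspaces satisfy (a). Thus, \eqref{eq:main} holds, and $\beta_\cE(\alpha)\le\beta_D^*(\alpha)$. The lower endpoint of the interval is the bound in \eqref{eq:known}. For $N=d_1+\dots+d_L$, the two endpoints are attained by orthogonal and by nested subspaces. Finally, $\FWER_\cE(\zeta)$ is jointly continuous and strictly increasing in $\zeta$. So $\beta_\cE(\alpha)$ is continuous on the connected product of Grassmannians and takes all intermediate values. \hfill$\square$

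\medskip\noindent\textbf{Proof of Theorem~\ref{thm:order}}\quad
We prepare the proof with two lemmas. The first one controls chi-square quantiles uniformly in the degrees of freedom. For real $d\ge1$, let $f_d$, $S_d$ and $h_d=f_d/S_d$ be the density, the survival function and the hazard rate of the $\chi_d^2$ distribution.

\begin{lem}\label{lem:quant}
There is an absolute constant $s_0\ge25$ with the following property. Let $\zeta=e^{-s}$ with $s\ge s_0$, and put $q_d=q_d(\zeta)$ and $v_d=(q_d-d)/q_d$. Then, for all real $d\ge1$,
\begin{enumerate}
\item[(i)] $\frac12\min\{1,\sqrt{s/d}\}\le v_d\le2\sqrt{s/d}$,
\item[(ii)] $h_d(x)\ge v_d/2$ for all $x\ge q_d$, and $h_d(q_d)\le v_d$,
\item[(iii)] $\partial q_d/\partial d\ge1+v_d/6$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
Let $W\sim\chi^2_d$ and $r(x):=\E[W-x\mid W>x]$. Integrating the identity $(xf_d(x))'=(d-x)f_d(x)/2$ gives
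\begin{equation}\label{eq:hazard}
2x\,h_d(x)=x-d+r(x).
\end{equation}
For $x>d$, this shows that $h_d(x)\ge(x-d)/(2x)$, and this bound increases in $x$. Hence, given $W>x$, the excess $W-x$ is stochastically smaller than an exponential variable with rate $(x-d)/(2x)$. In particular, $r(x)\le2x/(x-d)$, and therefore
$$\frac{x-d}{2x}\le h_d(x)\le\frac{x-d}{2x}+\frac1{x-d},\qquad x>d .$$

Write $q=q_d$ and $u=q-d$. By continuity and the central limit theorem, $c_0:=\inf_{d\ge1}S_d(d+\sqrt d)>0$. Set $s_0:=\max\{25,4\log(1/c_0)\}$, so that $q>d+\sqrt d$. For $x\ge d+\sqrt d$, we have $h_d(x)\le3(x-d)/(2d)$. Integrating the two bounds for the hazard rate yields
$$\frac{u^2}{4q}\le s\le\log(1/c_0)+\frac{3u^2}{4d}.$$
Thus, $ds\le u^2\le4qs$. Since $v_d=u/(d+u)$, this proves (i). Moreover,
$$q=d+u\le u^2/s+u^2/\sqrt s\le u^2/4 .$$
It follows that $r(q)\le2q/u\le u/2$. Together with \eqref{eq:hazard}, this proves (ii).

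For (iii), note that $\partial_d\log f_d(x)=\frac12(\log x-\E\log W)$. Differentiating $S_d(q_d)=\zeta$ and using \eqref{eq:hazard}, we obtain
$$\frac{\partial q_d}{\partial d}=\frac{q\,\big(\E[\log W\mid W>q]-\E\log W\big)}{u+r(q)} .$$
Let $R$ have the law of $W-q$ given $W>q$, so that $\E R^2\le8q^2/u^2$. We use the inequalities $\E\log W\le\log d$, $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $\log(q/d)\ge2u/(q+d)$. The numerator is then at least
$$q\log\frac qd+r(q)-\frac{\E R^2}{2q}\ \ge\ u+\frac{u^2}{2q}+r(q)-\frac{4q}{u^2}\ \ge\ u+r(q)+\frac{u^2}{4q},$$
where the last step uses $u^2\ge4q$. As $u+r(q)\le3u/2$, statement (iii) follows.
\end{proof}

The second lemma bounds the dependence between two test decisions. In its proof and below, we use that $V\sim\chi_k^2$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\lambda(V-k)}\le e^{2\lambda^2k},\qquad0\le\lambda\le1/4 .
\end{equation}

\begin{lem}\label{lem:pairs}
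In any configuration, let $I$ and $I'$ be the rejection indicators at level $\zeta=e^{-s}$ of two tests with $d<d'$ degrees of freedom. Then
\begin{enumerate}
\item[(i)] $\Cov(I,I')\le\zeta\sqrt{d/d'}$,
\item[(ii)] $\Cov(I,I')\le2\zeta\exp\big(-c\,(d'-d)\min\{1,s/d'\}\big)$ if $s\ge s_0$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Every set with two elements is lacunary. By Theorem~\ref{thm:exact}, we may therefore assume that the two tests are nested. The maximal correlation between the $d$th and the $d'$th partial sum of non-degenerate i.i.d.\ variables with finite variance equals $\sqrt{d/d'}$, see \cite{dks}. This gives (i).

For (ii), put $k=d'-d$ and $\eta=\min\{1,\sqrt{s/d'}\}$. By Lemma~\ref{lem:quant}, we have $v_j\ge\eta/2$ for all real $j\in[d,d']$. Hence, $q_{d'}-q_d\ge k+k\eta/12$. Given $I=1$, the excess $R=W_d^*-q_d$ is stochastically smaller than an exponential variable with rate $\eta/4$. It is independent of $V=W_{d'}^*-W_d^*\sim\chi_k^2$. With $\lambda=\eta/48$, Markov's inequality and \eqref{eq:mgf} yield
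$$P(I'=1\mid I=1)\le P(R+V-k>k\eta/12\mid I=1)\le2e^{2\lambda^2k-\lambda k\eta/12}=2e^{-k\eta^2/1152}.$$
Since $\Cov(I,I')\le\zeta\,P(I'=1\mid I=1)$, the claim follows.
\end{proof}

We also need two elementary facts about $M$. Keeping every $j$th element of a separated set shows that
\begin{equation}\label{eq:packing}
M(\delta')\le\lceil\delta/\delta'\rceil\,M(\delta)\qquad\text{for all }\delta,\delta'>0 .
\end{equation}
Moreover, any subset of $D$ can be covered by at most $M(\delta)$ \emph{windows} $[d,de^\delta)$ whose left endpoints lie in that subset. To see this, always start the next window at the smallest uncovered element.

\smallskip\noindent\emph{First bound in \eqref{eq:curves}.}
Let $m=M(1/s)$. Choose $m$ tests and label them such that $d_{\ell+1}\ge e^{1/s}d_\ell$. Let $I_1,\ldots,I_m$ be their rejection indicators. For $\ell=j+i$ with $i\ge1$, Lemma~\ref{lem:pairs}(i) gives
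$$\Cov(I_j,I_\ell)\le\zeta e^{-i/(2s)} .$$
If $s<s_0$, the sum of these bounds over $i$ is at most $2s_0\zeta$.

If $s\ge s_0$, we also use that $d_\ell-d_j\ge i$ and
$$(d_\ell-d_j)\,s/d_\ell\ge s(1-e^{-i/s})\ge\min\{i,s\}/2 .$$
By Lemma~\ref{lem:pairs}(ii), it follows that $\Cov(I_j,I_\ell)\le2\zeta e^{-c\min\{i,s\}}$. We apply this bound for $i\le s^2$ and the previous one for $i>s^2$. The sum over $i$ is then at most
$$\zeta\Big(2\sum_{i\ge1}e^{-ci}+2s^2e^{-cs}+(1+2s)e^{-s/2}\Big)\le C\zeta .$$

In both cases, $Z=I_1+\dots+I_m$ has mean $m\zeta$ and variance at most $Cm\zeta$. By the Cauchy--Schwarz inequality,
$$\FWER_\cE(\zeta)\ge P(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{m\zeta}{C+m\zeta}.$$

\smallskip\noindent\emph{Second bound in \eqref{eq:curves}.}
For $s<s_0$, the bound is trivial with $C=e^{s_0}$. Let $s\ge s_0$, and cover $D$ by at most $128\,M(1/s)$ windows with $\delta=1/(128s)$. It suffices to show that a rejection within a given window has probability at most $C\zeta$.

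Let $d,\ldots,d+k$ be the integers in the window, so that $k\le d/(64s)$. The case $k=0$ is clear, so we assume $k\ge1$ and hence $d\ge64s$. The centered random walk
$$Y_i:=W_{d+i}^*-W_d^*-i,\qquad0\le i\le k,$$
is independent of $W_d^*$. Let $\overline Y:=\max_iY_i\ge0$. Lemma~\ref{lem:quant}(iii) gives $q_{d+i}\ge q_d+i$, and thus
\begin{equation}\label{eq:window}
\{\exists\, i\le k:\ W_{d+i}^*>q_{d+i}\}\subset\{W_d^*>q_d-\overline Y\}.
\end{equation}
By Lemma~\ref{lem:quant}, $h:=h_d(q_d)$ satisfies $h\le2\sqrt{s/d}\le1/4$ and $h^2k\le1/16$. Since $d\ge2$, the function $S_d$ is log-concave on $\R$, and so $S_d(q_d-y)\le\zeta e^{hy}$ for $y\ge0$. We apply Doob's $L^2$ inequality to the submartingale $e^{hY_i/2}$ and use \eqref{eq:mgf}. This bounds the probability of the event in \eqref{eq:window} by
$$\zeta\,\E e^{h\overline Y}\le4\zeta\,\E e^{hY_k}\le4e^{1/8}\zeta .$$

\smallskip\noindent\emph{Proof of \eqref{eq:levels}.}
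Let $s_\alpha:=\log(\kappa/\alpha)\ge\log2$. For $\beta=\beta_\cE(\alpha)\le1/2$ and $s=\log(1/\beta)$, the first bound in \eqref{eq:curves} gives $\beta M(1/s)\le C\alpha$. By \eqref{eq:packing}, we have $\kappa\le2M(1/s)$, and hence $\beta\le C\alpha/\kappa$. Therefore, $s_\alpha\le s+C\le Cs$. Another use of \eqref{eq:packing} gives $M_\alpha\le CM(1/s)$. Thus, $\beta\le C\alpha/M_\alpha$.

Conversely, let $\zeta=\gamma\alpha/M_\alpha$ with $\gamma\in(0,1)$. Since $M_\alpha\le\lceil s_\alpha\rceil\kappa\le e^{s_\alpha}\kappa$, we have
$$\log(1/\zeta)\le2s_\alpha+\log(1/\gamma)\le\big(2+2\log(1/\gamma)\big)s_\alpha .$$
The second bound in \eqref{eq:curves} and \eqref{eq:packing} yield
$$\FWER_D^*(\zeta)\le C\gamma\big(3+2\log(1/\gamma)\big)\alpha .$$
This is at most $\alpha$ if $\gamma$ is a sufficiently small absolute constant. Hence, $\beta_D^*(\alpha)\ge\gamma\alpha/M_\alpha$. \hfill$\square$

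\medskip\noindent\textbf{Proof of Corollary~\ref{cor:double}}\quad
The set $D$ is lacunary. By Theorem~\ref{thm:exact}, it suffices to show that $\limsup_{L\to\infty}L\beta_D^*(\alpha)\le-\log(1-\alpha)$, uniformly in $D$. Fix $x>0$, and let $\zeta=x/L$ and $s=\log(1/\zeta)$.

The rejection indicators $I_1,\ldots,I_L$ of the nested tests are non-decreasing functions of the independent variables $X_i^2$. Hence, they are associated \cite{epw}. We argue as in \cite{newman}. The function $\sum_{j<\ell}I_j-\max_{j<\ell}I_j$ is non-decreasing in the indicators, so
$$\Cov\Big(I_\ell,\max_{j<\ell}I_j\Big)\le\sum_{j<\ell}\Cov(I_j,I_\ell).$$
By induction on the number of tests, we obtain
$$1-\FWER_D^*(\zeta)\le(1-\zeta)^L+\sum_{1\le j<\ell\le L}\Cov(I_j,I_\ell).$$
For $j<\ell$, we have $d_j/d_\ell\le2^{j-\ell}$ and $d_\ell-d_j\ge d_\ell/2\ge\ell/2$. For large $L$, the geometric mean of the two bounds in Lemma~\ref{lem:pairs} thus gives
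$$\Cov(I_j,I_\ell)\le C\zeta\,2^{-(\ell-j)/4}e^{-c\min\{\ell,s\}} .$$
Therefore, the double sum is at most $C\zeta(1+Le^{-cs})$, which tends to zero. It follows that $\liminf_{L\to\infty}\FWER_D^*(x/L)\ge1-e^{-x}$, uniformly in $D$. Taking any $x>-\log(1-\alpha)$ completes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:asymp}}\quad
We use three known results. Let $Z$ and $Z^*$ be centered Gaussian vectors in $\R^p$, $p\ge2$, with unit variances and covariance matrices $\Gamma$ and $\Gamma^*$. Inequalities between vectors are understood coordinatewise.
\begin{itemize}
\item Slepian's inequality \cite{slepian}: if $\Gamma\le\Gamma^*$ entrywise, then $P(Z\le y)\le P(Z^*\le y)$.
\item Nazarov's inequality \cite{nazarov}: $P(Z\le y+\epsilon\mathbf 1)-P(Z\le y)\le\epsilon(\sqrt{2\log p}+2)$ for $\epsilon>0$.
\item Theorem~5.1 in \cite{cckk}: suppose that $T$ is a centered vector with Stein kernel $\tau$. That is,
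$$\sum_j\E[T_j\partial_j\phi(T)]=\sum_{j,\ell}\E[\tau_{j\ell}(T)\partial_{j\ell}\phi(T)]$$
for all $\phi$ that are bounded together with their continuous derivatives up to order two. Then
$$\sup_y|P(T\le y)-P(Z\le y)|\le C\sqrt\Delta\,\log p,\qquad\Delta:=\E\max_{j,\ell}|\tau_{j\ell}(T)-\Gamma_{j\ell}| .$$
\end{itemize}

By enlarging $C$, we may assume that $\kappa$ is large. Let $\zeta_0=\kappa^{-1/2}$, so that $\log(1/\zeta_0)\ge s_0$. For $\zeta\ge\zeta_0$, the first bound in \eqref{eq:curves} gives
$$\FWER_\cE(\zeta)\ge\FWER_\cE(\zeta_0)\ge1-C\kappa^{-1/2},$$
and the claim follows. From now on, let $\zeta<\zeta_0$.

\smallskip\noindent\emph{Small degrees of freedom.}
Split $D$ into $D_1=\{d\in D:d<\kappa^{40}\}$ and $D_2=D\setminus D_1$. The packing number of $D_1$ at distance $1/\log(1/\zeta_0)$ is at most $C(\log\kappa)^2$. By the second bound in \eqref{eq:curves},
\begin{equation}\label{eq:small}
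\FWER_D^*(\zeta)\le\FWER_{D_2}^*(\zeta)+\FWER_{D_1}^*(\zeta_0)\le\FWER_{D_2}^*(\zeta)+C(\log\kappa)^2\kappa^{-1/2},
\end{equation}
where an empty family has error rate zero.

\smallskip\noindent\emph{Discretization.}
Cover $D_2$ by windows with $\delta=\kappa^{-6}$. Their number $p$ is at most $\kappa^7$ by \eqref{eq:packing}. It is at least two, because $D_1$ has at most $1+40\log\kappa$ scales. Choose one test for each left endpoint, and relabel these tests as $1,\ldots,p$. Define
$$T_j=\frac{W_j-d_j}{\sqrt{2d_j}},\qquad T_j^*=\frac{W_{d_j}^*-d_j}{\sqrt{2d_j}},\qquad y_j=\frac{q_{d_j}(\zeta)-d_j}{\sqrt{2d_j}} .$$
Inclusion \eqref{eq:window} uses only Lemma~\ref{lem:quant}(iii), so it holds for these windows as well. In a window with left endpoint $d$, the walk has $k\le2\delta d$ steps. Doob's maximal inequality gives
$$P\big(\overline Y>\sqrt{2d}/\kappa\big)\le\frac{\kappa^4\,\E Y_k^4}{4d^2}\le C\frac{\kappa^4k^2}{d^2}\le C\kappa^{-8}.$$
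Summing over the windows, we obtain
\begin{equation}\label{eq:discrete}
\FWER_{D_2}^*(\zeta)\le1-P(T^*\le y-\kappa^{-1}\mathbf 1)+C/\kappa .
\end{equation}

\smallskip\noindent\emph{Gaussian comparison.}
By Gaussian integration by parts, $T$ has the Stein kernel
$$\tau_{j\ell}(T)=\frac{\E[\langle\Pi_{E_j}X,\Pi_{E_\ell}X\rangle\mid T]}{\sqrt{d_jd_\ell}},\qquad\text{with mean}\quad\Gamma_{j\ell}=\frac{\tr(\Pi_{E_j}\Pi_{E_\ell})}{\sqrt{d_jd_\ell}} .$$
The matrix $\Gamma$ is the covariance matrix of $T$ and has unit diagonal. Moreover,
$$\mathrm{Var}\,\langle\Pi_{E_j}X,\Pi_{E_\ell}X\rangle\le2\,\tr(\Pi_{E_j}\Pi_{E_\ell})\le2\min\{d_j,d_\ell\}.$$
Hence, each $\tau_{j\ell}(T)$ has variance at most $2\kappa^{-40}$, and $\Delta\le p^2\sqrt2\,\kappa^{-20}\le\sqrt2\,\kappa^{-6}$. The same holds for $T^*$, whose covariance matrix satisfies
$$\Gamma_{j\ell}^*=\frac{\min\{d_j,d_\ell\}}{\sqrt{d_jd_\ell}}\ge\Gamma_{j\ell}.$$
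Thus, both Gaussian approximation errors are at most $C/\kappa$. The inequalities of Nazarov and Slepian now yield
$$P(T^*\le y-\kappa^{-1}\mathbf 1)\ge P(Z^*\le y)-C\frac{\sqrt{\log\kappa}}\kappa\ge P(Z\le y)-C\frac{\sqrt{\log\kappa}}\kappa\ge P(T\le y)-C\frac{\sqrt{\log\kappa}}\kappa .$$
Finally, $1-P(T\le y)\le\FWER_\cE(\zeta)$. Combining this with \eqref{eq:small} and \eqref{eq:discrete} proves the inequality between the curves. The statement on the levels follows by inserting $\zeta=\beta_\cE(\alpha)$. \hfill$\square$

\end{document}
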